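# Pattern-based energies with nonpositive weights over a regular language have no dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized pattern-based energy is a weighted sum of predicates, each applied to a segment of a word. We study energies $\sum_{i\le j}c_{ij}[x_{i:j}\in L]$ in which $L\subseteq\{0,1\}^*$ is one fixed regular language and the weights $c_{ij}$ are nonpositive.

We construct a language $L$ for which, if P ≠ NP, minimization is neither solvable in polynomial time nor NP-hard. Under the same assumption, NP-hardness cannot be decided from an automaton for $L$. Under the exponential time hypothesis (ETH), neither can tractability. For every rational $r>1$ we also give a language for which minimization takes time $2^{O(\log^r n)}$, up to a polynomial factor in the input length, and this is optimal under ETH. All these statements hold for hard constraints too.

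## 1 Introduction

In a constraint satisfaction problem (CSP), predicates from a fixed language $\Gamma$ are imposed on tuples of variables with a finite domain $D$. For finite $\Gamma$, the problem is either in P or NP-hard [2, 3]. The same holds for maximizing the weight of the satisfied constraints [4].

Takhanov [1] studied the version in which the variables form a word $x_1\cdots x_n$ and each constraint is imposed on a segment $x_{i:j}$. With hard constraints this problem is denoted ${\rm CSPO}^*(\Gamma)$. With soft constraints it is the minimization of the generalized pattern-based energy
$$E(x)=\sum_{\varrho\in\Gamma}\ \sum_{j-i+1=\|\varrho\|}c^\varrho_{ij}\,[x_{i:j}\in\varrho],$$
where $\|\varrho\|$ is the arity of $\varrho$. The case $c^\varrho_{ij}\le0$ is denoted $PPM^-(\Gamma)$. It is solved in [1] with $O(n|\overline{\Gamma^\cap}|^2)$ operations, where $\overline{\Gamma^\cap}$ is the closure of $\Gamma$ under prefixes and intersections.

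Every finite $\Gamma$ is therefore tractable, and a classification problem appears only when arities are unbounded. The simplest such languages are
$$\Gamma_L=\{L\cap D^j\mid j\ge1\},\qquad L\text{ regular}.$$
Both familiar behaviours occur among them. The language $1^*$ gives a tractable problem. The language of binary words whose first and last letters differ gives Max-Cut.

We ask whether these are the only possibilities, and whether one can tell from an automaton which one occurs. Under standard assumptions, both answers are negative. Below, NP-hardness refers to polynomial-time Turing reductions, and logarithms are binary.

**Theorem 1.** *There is a regular language $L\subseteq\{0,1\}^*$ such that, if ${\rm P}\ne{\rm NP}$, each of $PPM^-(\Gamma_L)$ and ${\rm CSPO}^*(\Gamma_L)$ is neither solvable in polynomial time nor NP-hard.*

**Theorem 2.** *If ${\rm P}\ne{\rm NP}$, no algorithm decides from a finite automaton for $L\subseteq\{0,1\}^*$ whether $PPM^-(\Gamma_L)$ is NP-hard. Under ETH, no algorithm decides whether it is solvable in polynomial time. Both statements also hold for ${\rm CSPO}^*(\Gamma_L)$.*

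**Theorem 3.** *For every rational $r>1$ there is a regular language $L\subseteq\{0,1\}^*$ for which $PPM^-(\Gamma_L)$ and ${\rm CSPO}^*(\Gamma_L)$ are solvable in time $2^{O(\log^r n)}$ times a polynomial in the input length. Under ETH, the exponent cannot be replaced by $o(\log^r n)$ for either problem.*

The idea is to make every instance easy unless it contains enough padding. The padding must spell out a binary counter, whose number of digits is prescribed by a universal first-order sentence. Sections 4 and 5 turn any such sentence into a regular language. Section 6 lets a Turing machine control the number of digits, and Section 7 proves the three theorems.

## 2 Related work

### 2.1 Long constraints on words

Energies given by explicit lists of patterns are tractable [5], and [1] replaces the size of the lists by the size of a closure. The regular patterns of Papay, Klinger and Padó [6] have weights that depend only on the position where a match ends, so a fixed set of them is handled by one finite automaton.

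Bulatov, Gong, Khoussainov and Wang [7] study constraint languages defined by automata, with unrestricted scopes, and give algorithms for several classes of them. In matching with regular gap constraints [8], the word is given and the positions are unknown, which is the reverse of our setting.

### 2.2 Problems of intermediate complexity

Ladner [9] proved that intermediate problems exist if P ≠ NP. We use Impagliazzo's padding version of his argument, presented in [10]. Intermediate problems are known in extensions of the logic MMSNP [11], among CSPs over infinite domains [12], and among CSPs with infinite constraint languages defined by diagonalization [13]. Our domain is Boolean, and our entire constraint language is one finite automaton.

Our instances consist of equalities and one global constraint. This format is familiar from program satisfiability over finite monoids [14] and from CSPs with a global modular constraint [15]. For related problems about modular circuits, Idziak, Kawałek and Krzaczkowski [16] obtain intermediate complexity from ETH together with a conjectured circuit lower bound. Our algorithms are unconditional, and Theorem 1 assumes only P ≠ NP.

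The use of tree packings to locate small cuts in Section 5 follows Karger [17] and Thorup [18]. The logarithmic bound in Section 6 is the shift graph argument of Erdős and Hajnal [19].

## 3 Regular constraint languages

Write $[k]=\{1,\dots,k\}$. Call $\Gamma$ *regular* if $\Gamma=\Gamma_{L_0}\cup\dots\cup\Gamma_{L_q}$ for regular languages $L_s\subseteq D^+$. We change the sign of the energy and speak of rewards.

> **$PPM^-(\Gamma)$.**
> **Instance:** a number $n$ in unary and rational weights $w^s_{ij}\ge0$ in binary.
> **Solution:** a word $x\in D^n$ maximizing $\sum_{s,i,j}w^s_{ij}[x_{i:j}\in L_s]$.

> **${\rm CSPO}^*(\Gamma)$.**
> **Instance:** a number $n$ in unary and a set of constraints $x_{i:j}\in L_s$.
> **Question:** does some $x\in D^n$ satisfy them all?

The second problem reduces to the first with weights in $\{0,1\}$. We shall prove lower bounds for the second and upper bounds for the first. The next lemma allows us to use a large domain and several languages.

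**Lemma 1.** *From a regular $\Gamma$ one can compute a regular $L\subseteq\{0,1\}^*$ such that:*

1. *an instance of ${\rm CSPO}^*(\Gamma)$ translates in polynomial time into an equivalent instance of ${\rm CSPO}^*(\Gamma_L)$;*
2. *an instance of $PPM^-(\Gamma_L)$ with $n$ variables reduces in polynomial time to $O(n^2)$ instances of $PPM^-(\Gamma)$ with at most $n$ variables each.*

*Proof.* Give the letters $a\in D$ distinct codewords $\theta(a)=1110\,b_10\,b_20\cdots b_m0$ of equal length. A codeword ends in $0$ and contains $111$ only as a prefix. Hence two occurrences of codewords never overlap. For $0\le s\le q$ put
$$\theta_s(a_1\cdots a_j)=\theta(a_1)0^q\,\theta(a_2)0^q\cdots\theta(a_j)0^s,\qquad L=\bigcup_s\theta_s(L_s).$$
The length of such a word determines $j$ and $s$.

For (1), give each variable a slot of $|\theta(a)|+q$ bits and translate each constraint to the corresponding segment. A solution of the old instance can be encoded. A solution of the new instance is decoded slot by slot, using an arbitrary letter for any slot that does not begin with a codeword.

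For (2), let $P$ be a segment with the length of a word $\theta_s(a_1\cdots a_j)$. Let $V(P)$ be the largest reward that such a word, written on $P$, collects from the constraints inside $P$. It can satisfy only constraints aligned with its codewords, so computing $V(P)$ is an instance of $PPM^-(\Gamma)$.

In an arbitrary binary word, link two occurrences of codewords if exactly $0^q$ stands between them. Extend each maximal linked sequence by the zeros that follow it, taking at most $q$ of them. The resulting segments are disjoint, and every factor belonging to $L$ lies inside one of them. Since rewards are nonnegative, the optimum equals the maximum of $\sum V(P)$ over families of disjoint segments. Dynamic programming finds this maximum. ∎

## 4 Specifications and the constraint language $\Gamma_\Phi$

**Definition 1.** A *specification* $\Phi$ is a universal first-order sentence over a finite relational signature, which may also use $=$ and $<$. It has distinguished relation symbols $\preceq_1,\dots,\preceq_d$, and it must assert that each is a total preorder on tuples of some fixed length.

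A *model of size $k$* has universe $[k]$ with the usual order. Its *cost* is the largest number of equivalence classes of any $\preceq_j$. Let $\gamma_\Phi(k)$ be the least cost of a model of size $k$, or $\infty$ if there is none.

**Theorem 4.** *From a specification $\Phi$ one can compute a regular language $L\subseteq\{0,1\}^*$ with the following properties. The implied constants depend on $\Phi$.*

*(a) Given a graph on $k\ge2$ vertices and a model of size $k$ and cost $\eta$, one can construct in time $(2^\eta k)^{O(1)}$ an instance of ${\rm CSPO}^*(\Gamma_L)$ that is satisfiable if and only if the graph is 3-colourable.*

*(b) Suppose we are given an instance of $PPM^-(\Gamma_L)$ with $n$ variables and bit length $s$, and an integer $k\ge2$ with $\gamma_\Phi(k+1)>\log n$. The instance can be solved in time $2^{O(k)}s^{O(1)}$. It can also be solved in time $(sk)^{O(1)}$ with a SAT oracle, using only queries of length $k^{O(1)}$.*

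By Lemma 1, it suffices to construct a regular constraint language $\Gamma_\Phi$ with these properties. We construct it and prove (a) here. Part (b) is proved in Section 5.

### 4.1 Counters

For each $j\in[d]$, add a relation symbol $B_j$ on the tuples compared by $\preceq_j$.

**Definition 2.** A *run* on $[k]$ is a sequence $\mathfrak A_1,\dots,\mathfrak A_T$ of structures on $[k]$ such that:

- **(R1)** $\mathfrak A_1$ satisfies $\Phi$.
- **(R2)** Each $B_j$ is empty in $\mathfrak A_1$ and contains all tuples in $\mathfrak A_T$.
- **(R3)** If $\bar u\prec_j\bar v$ in $\mathfrak A_1$, and $B_j(\bar v)$ changes from false to true between times $t$ and $t+1$, then $B_j(\bar u)$ changes from true to false at the same step.

There is a constant $c\ge2$ such that (R1)–(R3) amount to finitely many quantifier-free conditions on variables $y_1,\dots,y_c$. These must hold for all values of the variables and all times $t$. We call them the *run conditions*.

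**Lemma 2.** *Every run on $[k]$ has length at least $2^{\gamma_\Phi(k)}$. Every model of cost $\eta$ extends to a run of length $2^\eta$.*

*Proof.* Let $\mathfrak A_1$ have cost $\eta$. Choose a chain $\bar u_0\prec_j\dots\prec_j\bar u_{\eta-1}$ and consider the number $\sum_i2^i[B_j(\bar u_i)]$. It starts at $0$ and ends at $2^\eta-1$. By (R3), at most one digit rises in a step, and then all lower digits fall. So the number increases by at most one per step.

Conversely, number the classes of each $\preceq_j$ in increasing order, starting from $0$. At time $t\in[2^\eta]$, let $B_j$ hold on class $i$ exactly when the binary digit of weight $2^i$ in $t-1$ is one. This gives a run. ∎

### 4.2 Reading structures from a word

Let $e\ge2$ bound the arities of all relation symbols. The domain $D$ consists of a letter $\#$ and all pairs (label, value). A *value* is a vector in $\{0,1\}^c$. A *label* is $\mathsf{sep}$, $\mathsf{diff}$, $\mathsf{blank}$, or a set of relation symbols. Labels of the last kind are *table labels*.

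Consider a nonempty word without $\#$. Its $i$-th *track* $S_i$ is the set of positions whose value has $i$-th coordinate one. The positions labelled $\mathsf{sep}$ cut the word into *blocks*, possibly empty, numbered $1,\dots,T$.

The labels give a meaning to atomic formulas whose arguments are nonempty sets of positions:

- $X<Y$ means $\min X<\min Y$, and $X=Y$ means $\min X=\min Y$.
- A position $p$ *matches* $(X_1,\dots,X_a)$ if it has a table label and $p+i-1\in X_i$ for all $i\in[a]$. The atom $R(X_1,\dots,X_a)$ is true at time $t$ if block $t$ contains a matching position and the label of the first such position contains $R$.

The word is *faulty* if all its tracks are nonempty and some run condition fails for $(y_1,\dots,y_c)=(S_1,\dots,S_c)$.

Fix three values and call them colours. The word is *proper* if all its values are colours and no position labelled $\mathsf{diff}$ is followed by a position with the same value.

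**Definition 3.** The constraint language $\Gamma_\Phi$ is given by the following languages:

- for each label, the set of one-letter words with that label;
- $EQ$, the set of nonempty words without $\#$ whose first and last values agree;
- $K$, the set of words $\#z\#$ in which $z$ is nonempty, contains no $\#$, and is faulty or proper.

These are first-order properties of words. Hence the languages are regular, and automata for them can be computed [20].

*Proof of Theorem 4(a).* Extend the given model to a run of length $T=2^\eta$. We list positions, giving each a label and an *owner* in $[k]$.

1. First come $k$ positions labelled $\mathsf{blank}$, with owners $1,\dots,k$.
2. For each edge $uv$ of the graph come two positions, with owners $u,v$ and labels $\mathsf{diff},\mathsf{blank}$.
3. For each $t\in[T]$ comes a table listing all tuples of $[k]^e$ in lexicographic order. A tuple $(u_1,\dots,u_e)$ occupies $e$ positions with these owners. The first is labelled by the set of symbols $R$ such that $R(u_1,\dots,u_{\|R\|})$ holds in $\mathfrak A_t$. The others are labelled $\mathsf{blank}$. Consecutive tables are separated by a position labelled $\mathsf{sep}$ with owner $1$.

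Impose these labels by unary constraints. Impose $EQ$ on every segment whose two ends have the same owner. Finally, add one position at each end and impose $K$ on the whole word.

In any solution, each track is a union of owner classes. The minimum of a nonempty track is the position of its least owner in part 1. In each table, the first position matching a tuple of nonempty tracks starts an entry that begins with their least owners.

Thus every atom has the same truth value on the tracks as it has, in the run, on their least owners. The inner word therefore cannot be faulty. It can be made proper exactly when the graph is 3-colourable. ∎

## 5 Algorithm for $PPM^-(\Gamma_\Phi)$

Fix an instance with $n$ variables and an integer $k\ge2$ with $\gamma_\Phi(k+1)>\log n$.

A satisfied label constraint or $EQ$ constraint lies in a maximal segment without $\#$. A satisfied $K$ constraint consists of such a segment and its two neighbours. The reward is thus a sum over these segments. By dynamic programming over the positions of $\#$, it suffices to find the best reward of each possible segment.

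If we disregard the reward of $K$, the best choice is a constant value and the best label at each position. To collect the reward of $K$, we must solve the following problem on $N\le n-2$ positions.

> **Segment problem.** We are given a cost for each label at each position, and a graph $G$ on $[N]$ with positive edge weights $w_{uv}$. Find a faulty or proper word minimizing the total label cost plus the weight of the edges whose ends have different values.

Here $G$ records the $EQ$ constraints of positive weight, and label costs are negated rewards. Write $\delta(X)$ for the weight of the edges with exactly one end in $X$.

**Lemma 3.** *Fix any labels on $[N]$ and any $k+1$ pairwise disjoint nonempty subsets of $[N]$. Some choice of tracks among these subsets, with repetitions allowed, makes the word faulty.*

*Proof.* Number the subsets by increasing minima. Reading the atoms on them defines structures $\mathfrak A_1,\dots,\mathfrak A_T$ on $[k+1]$, where $T\le N+1\le n$. If no choice of tracks is faulty, these structures form a run. Lemma 2 then gives $\gamma_\Phi(k+1)\le\log n$, a contradiction. ∎

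**Algorithm 1** (the segment problem).

1. If $G$ has more than $k$ connected components, give each position its cheapest label. Try all $c$-tuples of components as tracks, and return a faulty word.
2. Otherwise, compute a probability distribution on the spanning forests $F$ of $G$ with at most $k$ trees. Choose it to minimize $\mu\ge0$ subject to $\Pr[uv\in F]\le\mu w_{uv}$ for all edges $uv$.
3. For each forest in its support, try every way of deleting at most $2c$ edges. Solve the segment problem under the restriction that values are constant on each remaining tree.
4. Return the best word found.

Step 1 succeeds by Lemma 3. Its output is optimal because it has the cheapest labels and pays for no edge.

Step 2 is a linear program. Separation for its dual asks for a minimum-weight spanning forest with at most $k$ trees, which Kruskal's algorithm finds. Hence an optimal distribution with polynomial support can be computed in polynomial time [21].

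To justify Step 3, we use the theorem of Nash-Williams and Tutte [22] that a $2m$-edge-connected multigraph has $m$ edge-disjoint spanning trees. After scaling, it says the following. If every cut of a graph with rational weights has weight at least a rational $\tau>0$, then some distribution on spanning trees uses each edge $uv$ with probability at most $2w_{uv}/\tau$.

**Lemma 4.** *Suppose $G$ has at most $k$ components. Let $C$ be the set of edges whose ends have different values in an optimal word. Some forest in the support computed in Step 2 contains at most $2c$ edges of $C$.*

*Proof.* Assume $C\ne\emptyset$, and put $\tau=w(C)/c$. Call a nonempty set $X$ *light* if $\delta(X)<\tau$.

There cannot be $k+1$ disjoint light sets. Otherwise we could keep the optimal labels and choose light tracks by Lemma 3. The resulting faulty word would pay less than $c\tau=w(C)$ for edges.

Distinct inclusion-minimal light sets $X,Y$ are disjoint. Indeed, if they intersect, the inequality
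$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y)$$
gives a light proper subset of one of them. Since $[N]$ is light, the number of minimal light sets is between $1$ and $k$.

Choose a vertex in each minimal light set, and identify the chosen vertices. Every light set contains a chosen vertex, so all cuts of the new graph have weight at least $\tau$. Its spanning trees correspond to spanning forests of $G$ with at most $k$ trees. Therefore the optimum in Step 2 satisfies $\mu\le2/\tau$, and
$$\mathbb E\,|F\cap C|\le\mu\,w(C)\le2c.\qquad∎$$

So some optimal word satisfies one of the polynomially many restrictions tried in Step 3. Each restriction partitions the positions into at most $k+2c$ classes.

**Lemma 5.** *For a fixed such partition, the restricted segment problem reduces in polynomial time to polynomially many minimization problems of the following form. There are at most $k+2c$ variables with domain $\{0,1\}^c$, and the objective is a sum of $(\mathbb Q\cup\{\infty\})$-valued functions of arity at most $e$.*

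*Proof.* The variables are the values of the classes, and edge costs are binary terms. Call a condition *local at $p$* if it involves only the label at $p$ and the values at $p,\dots,p+e-1$. Properness is a conjunction of local conditions.

A failed run condition involves at most the first block, the last block and two consecutive blocks. Guess the following data:

- the boundaries of the blocks involved;
- the minima of the tracks;
- for each of these blocks and each tuple of at most $e$ tracks, the first matching position and its label, or the absence of such a position.

There are polynomially many guesses. Each determines the truth values of the relevant atoms, and we retain the guesses that make a run condition fail. A word is faulty exactly when some retained guess is correct for it. The correctness of a guess is a conjunction of local conditions.

Under a conjunction of local conditions, and with the values fixed, labels can be chosen independently. The cost of the cheapest permitted label at $p$ depends on at most $e$ values, and is $\infty$ if no label is permitted. This gives an objective of the stated form. ∎

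*Proof of Theorem 4(b).* Each problem from Lemma 5 has $2^{O(k)}$ assignments, which gives the first bound.

For the second, merge terms with the same scope. The finite entries of their tables form a vector $z\in\mathbb Q^m$ with $m=k^{O(1)}$. By the theorem of Frank and Tardos [23], one can compute in polynomial time a vector $z'\in\mathbb Z^m$, with entries of $m^{O(1)}$ bits, such that $z\cdot b$ and $z'\cdot b$ have the same sign for every $b\in\{-1,0,1\}^m$.

Replacing $z$ by $z'$ preserves the optimal assignments and leaves a problem of bit length $k^{O(1)}$. Binary search and self-reduction solve it with $k^{O(1)}$ SAT queries of length $k^{O(1)}$. ∎

**Remark.** The predicates of arities $2,\dots,n$ from $EQ$ already have $2^{n-1}-1$ distinct intersections. The closure bound of [1] is therefore exponential for every $\Gamma_\Phi$.

## 6 A bound on the cost controlled by a Turing machine

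It is convenient to write specifications with several linearly ordered *sorts*. The initial sort is $[k]$. Each new sort $Y$ is introduced as the image of a new map $f:Y_1\times\dots\times Y_a\to Y$ on earlier sorts.

This is only notation. Elements of earlier sorts are represented by tuples from $[k]$, and $f(y_1,\dots,y_a)$ is represented by the concatenation of their representatives. The order of $Y$ becomes a new total preorder on these tuples. We require this preorder, and all relations on sorts, to be invariant under changes of representatives. These requirements are universal, and universal statements about sorts translate into universal statements about $[k]$.

The cost is now the size of the largest distinguished sort. A product of sorts is obtained by requiring $f$ to be injective. A function with a fixed finite range is represented by finitely many relations.

Call $\ell:J^2\to I$ a *shift colouring* if $\ell(u,v)\ne\ell(v,z)$ whenever $u<v<z$. In this case
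$$|I|\ge\log|J|.\tag{1}$$
Indeed, the sets $\{\ell(u,v)\mid v>u\}$, for $u\in J$, are pairwise distinct: if $u<v$, then $\ell(u,v)$ belongs to the set of $u$ but not to that of $v$.

The bound is attained up to rounding. For $|J|\ge2$, put $m=\lceil\log|J|\rceil$ and identify $J$ with the first $|J|$ words of $\{0,1\}^m$ in lexicographic order. Let $\ell(u,v)$ be the first coordinate where $u$ and $v$ differ, and put $\ell(u,u)=1$. This *standard* shift colouring has image $[m]$.

A universal sentence cannot demand that successors exist, so it cannot directly force a long computation. The next lemma makes every missing successor increase the cost.

Let $\mathcal M$ be a deterministic Turing machine started at the left end of a blank one-way infinite tape. A halted machine repeats its configuration forever. Some states are declared *ringing*. Let $\rho(t)$ be the number of times among $0,\dots,t-1$ at which $\mathcal M$ is in a ringing state.

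**Lemma 6.** *Given $\mathcal M$ and a sort $J$, one can effectively add a shift colouring $\ell:J^2\to I$, further sorts and relations, and universal axioms, with one distinguished sort $W$, so that the following hold.*

1. *In every model there is an integer $b\ge1$ such that*
$$|W|\ge|J|\cdot b\cdot\max\Big\{1,\ \rho\Big(\Big\lceil\frac{|I|}{2b}\Big\rceil\Big)\Big\}.$$
2. *If $|J|\ge2$ and $\ell$ is the standard shift colouring with image $[m]$, one can satisfy the added axioms, in time polynomial in $|J|$, with $|W|\le4|J|(1+\rho(m))$.*

*Proof.* Introduce sorts $Z$ and $Q$ as the images of maps $\phi:J\times I\to Z$ and $\nu:I^2\to Q$. Put $W=Z\times Q$. Add a binary relation $\mathrm{succ}$ on $I$ and a function $\mathrm{cell}(o,t,p)$ on $I^3$. The values of $\mathrm{cell}$ are tape symbols, possibly accompanied by a state. For each origin $o$, it describes a computation in which time $t$ and tape position $p$ are measured from $o$.

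The axioms are as follows.

- **(A1)** If $\mathrm{succ}(i,i')$, then $i<i'$ and no element of $I$ lies strictly between them.
- **(A2)** Suppose $\phi(u,i)=\phi(v,i')$. If $i=i'$, then $u=v$. If $i<i'$, then $\mathrm{succ}(i,\ell(u,v))$.
- **(A3)** The entry $\mathrm{cell}(o,o,o)$ is a blank with the initial state. For $p>o$, the entry $\mathrm{cell}(o,o,p)$ is a blank without a state.
- **(A4)** Suppose $t,p^-\ge o$ and $\mathrm{succ}(t,t')$, $\mathrm{succ}(p^-,p)$, $\mathrm{succ}(p,p^+)$. Then $\mathrm{cell}(o,t',p)$ is obtained by the transition rule of $\mathcal M$ from the entries at time $t$ and positions $p^-,p,p^+$. For $p=o$, the corresponding rule for the left end holds, without $p^-$.
- **(A5)** Say that $t\ge o$ *rings for* $o$ if $\mathrm{cell}(o,t,p)$ contains a ringing state for some $p\ge o$. If $t<t'$ both ring for $o$, then $\nu(o,t)\ne\nu(o,t')$.

The existential quantifiers in (A5) occur in its premise, so all the axioms are universal.

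To prove (1), let $b\ge1$ be the number of elements of $I$ without a successor. By (A2), $\phi$ is injective on the pairs $(u,i)$ in which $i$ has no successor. Hence $|Z|\ge b|J|$.

By (A1), $I$ splits into $b$ chains of successors. One of them, $i_0,\dots,i_{l-1}$, has $l\ge|I|/b$ elements. By induction on $t$, axioms (A3) and (A4) show that $\mathrm{cell}(i_0,i_t,i_p)$ is the true content of tape cell $p$ at time $t$ whenever $t+p<l$.

At time $t$ the head is at a position at most $t$. So every ringing time $t<\lceil l/2\rceil$ gives an element $i_t$ that rings for $i_0$. By (A5), $|Q|\ge\rho(\lceil l/2\rceil)$. Since $Q$ is nonempty, (1) follows.

To prove (2), use the true successor relation on $[m]$. For $t,p\ge o$, let $\mathrm{cell}(o,t,p)$ be the true content of cell $p-o$ at time $t-o$, and make the other entries blank. Put $\nu(o,t)=\rho(\max\{t-o,0\})$. Then (A1) and (A3)–(A5) hold, and $|Q|\le1+\rho(m)$.

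Let $\phi(u,i)$ be the word $u0\in\{0,1\}^{m+1}$ with coordinate $i+1$ flipped. For fixed $i$ this map is injective. If $\phi(u,i)=\phi(v,i')$ with $i<i'$, then $u0$ and $v0$ differ exactly at $i+1$ and $i'+1$. Thus $\ell(u,v)=i+1$, which proves (A2). Finally, $|Z|\le2^{m+1}\le4|J|$. The new sorts can be ordered arbitrarily. ∎

## 7 Examples of intermediate complexity

**Lemma 7.** *Suppose $\gamma_\Phi(k)/\log k\to\infty$, and let $L$ be given by Theorem 4. If $PPM^-(\Gamma_L)$ or ${\rm CSPO}^*(\Gamma_L)$ is NP-hard, then ${\rm P}={\rm NP}$.*

*Proof.* In either case SAT reduces to $PPM^-(\Gamma_L)$. On formulas of length $s$, the reduction produces instances with $n\le s^{O(1)}$ variables. For fixed $\varepsilon>0$ and all large $s$, the integer $k=\lceil s^\varepsilon\rceil$ satisfies $\gamma_\Phi(k+1)>\log n$.

Choose $\varepsilon$ small enough that, for large $s$, the queries in Theorem 4(b) have length at most $\sqrt s$. Answer these queries recursively, and decide formulas of bounded length directly. The running time satisfies $t(s)\le s^{O(1)}(1+t(\sqrt s))$, so it is polynomial. ∎

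**Example 1.** Given $\mathcal M$, let $J$ be the image of a shift colouring of $[k]$, and apply Lemma 6. Call this specification $\Phi_{\mathcal M}$. For $k\ge3$, the standard shift colourings give, in time $k^{O(1)}$, a model of cost at most
$$4\lceil\log k\rceil\,(1+\rho(k)).\tag{2}$$

By (1), every model has $|J|\ge\log k$ and $|I|\ge\log\log k$. In Lemma 6(1), either $b\ge\sqrt{\log\log k}$ or $|I|/b\ge\sqrt{\log\log k}$. Consequently,
$$\text{if $\rho$ is unbounded, then }\ \gamma_{\Phi_{\mathcal M}}(k)/\log k\to\infty.\tag{3}$$

*Proof of Theorem 1.* Enumerate the deterministic Turing machines as $A_1,A_2,\dots$, and put $k_0=3$. Let $\mathcal M$ work in stages $i=1,2,\dots$.

In stage $i$, it searches exhaustively for $k_i>k_{i-1}$ with the following property: for each of $A_1,\dots,A_i$ there is a graph with $k\in[k_{i-1},k_i)$ vertices whose 3-colourability that machine fails to decide within $k^{i^2}$ steps. It then waits $k_i$ steps and rings once.

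Let $L$ be the language obtained from $\Phi_{\mathcal M}$, and assume P ≠ NP. Every stage ends, since otherwise some machine would decide 3-colourability of all large graphs in polynomial time. Thus $\rho$ is unbounded. By (3) and Lemma 7, neither problem is NP-hard.

For $k\in[k_{i-1},k_i)$ we have $1+\rho(k)\le i$. Suppose ${\rm CSPO}^*(\Gamma_L)$ is in P. By (2) and Theorem 4(a), some machine $A_a$ decides 3-colourability of all such graphs within $k^{Ci}$ steps, where $a$ and $C$ do not depend on $i$. This contradicts the choice of $k_i$ for $i\ge\max\{a,C\}$. Hence neither problem is solvable in polynomial time. ∎

**Example 2.** Given $\mathcal M$, let $J$ be the image of a map $\alpha:[k]^2\to J$, and apply Lemma 6. Require $\alpha(x,y)$ to be the same for all $y\ne x$, and call this element $\alpha'(x)$. Also require the map
$$x\mapsto\big(\alpha(x,x),\ \ell(\alpha(x,x),\alpha'(x))\big)$$
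to be injective. Both requirements are universal. Call the resulting specification $\Psi_{\mathcal M}$. Its models of size $k\ge2$ satisfy $k\le|J||I|$.

For $k=m2^m$, identify $[k]$ with $\{0,1\}^m\times[m]$. For $x=(u,i)$, put $\alpha(x,x)=u$, and let $\alpha'(x)$ be $u$ with coordinate $i$ flipped. With the standard $\ell$, the displayed map is the identity. Lemma 6(2) gives, in time $k^{O(1)}$, a model of cost at most $2^{m+2}(1+\rho(m))$.

*Proof of Theorem 2.* Given any machine $\mathcal M$, declare exactly its nonhalting states to be ringing. If it halts on the blank tape, $\rho$ is bounded. Otherwise $\rho(t)=t$.

First take the language obtained from $\Phi_{\mathcal M}$. If $\mathcal M$ halts, (2) and Theorem 4(a) show that both problems are NP-hard. If it does not, (3) and Lemma 7 show that neither is NP-hard, provided P ≠ NP.

Now take the language obtained from $\Psi_{\mathcal M}$. If $\mathcal M$ does not halt, Lemma 6(1) shows that every model of size $k\ge2$ has cost at least $|J||I|/2\ge k/2$. Theorem 4(b), applied with $k=\lceil2\log n\rceil+2$, solves both problems in polynomial time.

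If $\mathcal M$ halts, the models of size $k=m2^m$ in Example 2 have cost $O(k/\log k)$. Any graph can be brought to such a size by adding isolated vertices, with a constant-factor increase. A polynomial algorithm for either problem would then decide 3-colourability of graphs on $k$ vertices in time $2^{o(k)}$. This contradicts ETH [24].

Both languages are computable from $\mathcal M$. Under the respective assumption, either decision procedure would therefore solve the halting problem. ∎

**Example 3.** Let $r=b/a>1$, where $a,b$ are positive integers. Introduce sorts $Y_1,\dots,Y_b$ as the images of maps $\pi_j:[k]\to Y_j$. Require $(\pi_1,\dots,\pi_b)$ to be injective, and distinguish the product sorts $Y_1^a,\dots,Y_b^a$.

Some $Y_j$ has at least $k^{1/b}$ elements, so every model has cost at least $k^{1/r}$. Taking the $\pi_j(x)$ to be the digits of $x-1$ in base $\lceil k^{1/b}\rceil$ gives a model of cost $O(k^{1/r})$.

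*Proof of Theorem 3.* Take the language obtained from Example 3. Theorem 4(b), with $k=\lceil\log^r n\rceil+2$, gives the upper bound.

Theorem 4(a) reduces 3-colourability on $k$ vertices, in time $2^{O(k^{1/r})}$, to an instance with $\log n=O(k^{1/r})$. An algorithm with exponent $o(\log^r n)$ would decide 3-colourability in time $2^{o(k)}$, contrary to ETH. ∎

## 8 Conclusions

On segments of a binary word, one finite automaton is enough to define a problem of intermediate complexity if P ≠ NP. This holds both for hard constraints and for energies with nonpositive weights. Under ETH, these problems realize a dense family of quasi-polynomial running times, and no computable condition on the automaton characterizes the tractable ones.

The sign restriction is essential to our algorithm, which treats equality constraints as cut costs. We make no claim about weights of both signs or about partition functions. Our automata are also very large, and it would be interesting to find a small one with intermediate complexity.
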